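# When Collaboration Makes Exploration Free

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative bandit algorithms pool the feedback of users who influence one another. For general arm sets, their guarantees improve the factor in front of $\sqrt T$ but not the rate. Yet users with different tastes are shown different items, so serving one user well is also an experiment on behalf of the others.

We determine when this effect replaces exploration. We study the additive influence model of Wu, Wang, Gu and Wang when a large population follows a fixed set of disagreeing leaders, with random known weights. For every compact spanning arm set, the optimal regret is $\Theta(a^{-1}\ln(1+a\sqrt T))$, where $a\in[0,1]$ is an explicit measure of the asymmetry of the arm set. The constants are uniform over normalized arm sets, horizons and population sizes, and no gap, margin or curvature condition is assumed. It follows that regret is logarithmic if the convex hull of the arms has finitely many linear symmetries, and of order $\sqrt T$ otherwise. For fixed graphs and curved analytic arm sets in $\mathbb R^d$, we also find the exact threshold for polylogarithmic regret: every $k$ leaders need $dk$ followers.

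**CCS Concepts:** Theory of computation → Regret bounds; Information systems → Recommender systems

**Keywords:** Collaborative bandits; free exploration; convex geometry

## 1. INTRODUCTION

A recommender learns by showing items that it does not believe to be best. For an isolated user and a smoothly curved set of items, this is expensive. Feedback on her favorite item measures only one of her $d$ preference coordinates, and learning the rest costs regret of order $\sqrt T$ [4, 16, 20].

Collaborative bandits aim to spread this cost over a social network. In the model of Wu et al. [18], a user's payoff mixes the preferences of her neighbors through a known stochastic matrix $\mathbf W$. Their algorithm, CoLin, has regret $\tilde O(\sqrt T)$, and the graph enters the bound through a logarithm.

However, this model contains a second effect that the bound does not capture. Users who mix the same opinions in different proportions prefer different items. Pure exploitation therefore yields $N$ linear measurements, one per user, of $d\cdot\operatorname{rank}\mathbf W$ unknowns. In two of the experiments of [18], the measurements outnumber the unknowns. The simulation has $N=100$ with $d=5$ and rank at most 5, and the Yahoo! experiment has $N=160$ with $d=6$ and rank at most 6. This raises the question of whether a large population needs to explore at all.

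Counting does not settle the question. If the arms form a ball, rotating everybody's preferences changes their best arms but none of their best payoffs, however many users there are.

In this work, we prove that continuous symmetry is the only obstruction in a large and diverse population, and that approximate symmetry determines the regret at every horizon. We give an algorithm without tuning parameters (Theorem 1), a matching lower bound (Theorem 2), and a geometric description of the resulting rate (Theorem 3). For fixed graphs, we then show that unmodified CoLin has regret $O(\ln^2T)$ above a sharp combinatorial threshold, below which every algorithm pays $\Omega(\sqrt T)$ (Theorem 4).

## 2. RELATED WORK

Feedback has been shared through graph regularization [6, 19], additive influence [18] and hierarchical priors [21]. These works measure the benefit through an effective dimension, a graph-dependent factor or a level of heterogeneity.

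Another line of research obtains exploration from diverse contexts. Goldenshluger and Zeevi [7] prove a $\Theta(\ln T)$ rate for two arms under margin and diversity conditions. Greedy algorithms for finitely many arms are analyzed in [5, 12]. Hu et al. [9] use margin conditions to obtain fast offline rates over polytopes. Bounded regret from other users' activity, again with finitely many arms, appears in [10, 11].

The closest work is that of Hao et al. [8], refined by Papini et al. [15]. For finitely many arms and contexts, they show that regret can be bounded exactly when the optimal features span the feature space. Their bounds depend on the gaps and on the smallest eigenvalue of the optimal features' Gram matrix. We determine that eigenvalue from the geometry of the arm set, dispense with gaps, and obtain matching finite-time bounds for all compact arm sets. To our knowledge, no such characterization was known, even when every round brings a new user.

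Several tools are borrowed. Phased exploration comes from [16], eigenvalue-triggered exploration from [5], and the exploration basis from [3]. Bounding information by regret is the method of [13, 16]. Gaussian smoothing of support functions follows [2]. The role of symmetries parallels that of isometries in the rigidity of frameworks in normed spaces [14].

## 3. METHODOLOGY

We describe the model, then the algorithm, then the regret bounds. All proofs are in the Appendix.

### 3.1 Leaders, Followers and Arms

There are $N$ users and a known row-stochastic influence matrix $\mathbf W$. The *leaders* are the $m$ users whose columns are nonzero. Their preferences are the columns of an unknown matrix $\Theta\in\mathbb R^{d\times m}$, where $d\ge2$. User $u$ has weights $w_u\in\mathbb R^m$ and effective preference $y_u=\Theta w_u$.

Users are served cyclically. In round $t$, the learner shows user $u_t$ an arm $x_t$ from a compact set $\mathcal A\subset\mathbb R^d$ and observes
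$$r_t=x_t^\top\Theta w_{u_t}+\text{independent }N(0,1)\text{ noise}.$$
Let $h(y)=\max_{x\in\mathcal A}x^\top y$. Let $x(y)$ be a maximizer, chosen measurably and depending only on the direction of $y$. It equals $\nabla h(y)$ almost everywhere. The regret is
$$\mathbf R(T)=\sum_{t\le T}\Delta(x_t,y_{u_t}),\qquad \Delta(x,y)=h(y)-x^\top y.$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $B$ for the unit ball, and $g$ for a standard Gaussian vector in $\mathbb R^d$. Except in Section 4.2, we fix $\rho\in(0,1/2]$ and assume the following.

- **(A1) Normalization.** $\mathcal A\subseteq B$, and $\max_{x\in\mathcal A}|x^\top v|\ge\rho|v|$ for all $v$.
- **(A2) Diverse weights.** A fixed family $\mathcal S$ of sets of leaders covers all leaders. Each user independently picks $S\in\mathcal S$ uniformly. She then draws her weights from a density on the simplex over $S$ that is bounded above and away from zero.
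- **(A3) Disagreeing leaders.** $\Theta\in\Omega_\rho$, the set of matrices with columns in $B$ such that $\operatorname{conv}\{\theta_j:j\in S\}\supseteq\rho B$ for all $S\in\mathcal S$. We assume that $\Omega_\rho$ has nonempty interior.

For $\rho\le d^{-1/2}$, John's theorem puts every compact spanning set in the form (A1) by a linear change of coordinates. Expectations include the draw of $\mathbf W$, which is independent of $\Theta$. Positive constants $c,C$ may change between lines. They depend on $d,m,\rho$ and the law in (A2), but **not on $\mathcal A$, $N$ or $T$**.

The *asymmetry* of the arm set is
$$a=a(\mathcal A)=\min_{M\in\mathbb R^{d\times d},\ |M|=1}\mathbb E\big(x(g)^\top Mg\big)^2\in[0,1].\tag{1}$$
The quantity $x(g)^\top Mg$ is the rate at which the best payoff changes when the preference $g$ moves along $e^{sM}g$. Thus $a$ is small when some linear motion of all preferences is nearly invisible to exploitation. Define
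$$\Psi(a,T)=\frac{\ln(1+a\sqrt T)}{a},\qquad \Psi(0,T)=\sqrt T.$$

### 3.2 Collaborative Greedy Algorithm

Fix arms $b_1,\dots,b_d\in\mathcal A$ with maximal absolute determinant. The Gram matrix of a set of rounds is $\sum_t\phi_t\phi_t^\top$, where $\phi_t=vec(x_tw_{u_t}^\top)$.

> **Algorithm 1: CoGreedy**
>
> Play arbitrarily in rounds 1 to 3, and set $\widehat\Theta=0$.
>
> For $\ell=4,8,16,\dots$, run an epoch on the rounds $\ell\le t<2\ell$:
> 1. In the first $\ell/2$ rounds, play $x(\widehat\Theta w_{u_t})$.
> 2. If their Gram matrix has an eigenvalue below $\sqrt\ell$, play uniformly random arms from $\{b_1,\dots,b_d\}$ in the next $\lceil\sqrt\ell\rceil$ rounds.
> 3. In the remaining rounds, play $x(\widehat\Theta w_{u_t})$.
> 4. Replace $\widehat\Theta$ by a least-squares estimate from this epoch's data.

The algorithm needs no knowledge of $a$, $T$, $\rho$ or the law of the weights.

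### 3.3 Regret Analysis

We first show that diverse weights make margin and curvature conditions unnecessary. For $\tau>0$, put
$$\omega(y,\tau)=\sum_{i=1}^d\big[h(y+\tau e_i)+h(y-\tau e_i)-2h(y)\big]\in[0,2d\tau].$$

**Lemma 1.** *Let $x\in\mathcal A$ and $\tau>0$.*

1. *$\tau\|x-x(y)\|_\infty\le\Delta(x,y)+\omega(y,\tau)$.*
2. *If $x$ is optimal for $y+z$ and $\|z\|_1\le\tau/2$, then $\Delta(x,y)\le\omega(y,\tau)$.*
3. *$\mathbb E\,\omega(\Theta w_u,\tau)\le C\tau^2$ for all $\Theta\in\Omega_\rho$.*

Next, every greedy policy in the class collects information at rate at least $ca$, whether or not its estimate is accurate.

**Lemma 2.** *Let $a>0$ and take $n$ distinct users. With probability at least $1-Ca^{-C}e^{-can}$, for all $\Theta\in\Omega_\rho$, all $V\in\mathbb R^{d\times m}$ and all arms $x_u$ optimal for $\Theta w_u$,*
$$\frac1n\sum_u(x_u^\top Vw_u)^2\ge ca|V|^2.$$

These lemmas give the upper bound.

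**Theorem 1.** *Let $\delta\in(0,1)$. In each case below, there is an event $\mathcal E$, determined by $\mathbf W$ and of probability at least $1-\delta$, such that CoGreedy satisfies the stated bound for all $\Theta\in\Omega_\rho$ and all $T$.*

1. *If $N\ge C\ln(2/\delta)$, then $\mathbb E[\mathbf R(T)1_{\mathcal E}]\le C\sqrt T$.*
2. *If $a>0$ and $N\ge Ca^{-1}\ln(2/(a\delta))$, then $\mathbb E[\mathbf R(T)1_{\mathcal E}]\le C\Psi(a,T)$.*

A finite population therefore suffices for all horizons at once.

The difficulty in the lower bound is that, without smoothness, a nearly optimal arm can be far from the optimal one and much more informative. We control all such arms by a maximal inequality along the flow $e^{sM}$.

**Lemma 3.** *There are a matrix $M$ with $|M|=1$ and a function $F:B\to[0,2]$ such that*
$$|x^\top My|\le F(y)+3\sqrt{\Delta(x,y)}\qquad(x\in\mathcal A,\ y\in B).\tag{2}$$
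*Moreover, let $Z_\epsilon(y)=h(y+\epsilon My)+h(y-\epsilon My)-2h(y)$. For all $\Theta\in\Omega_\rho$ and $0<\epsilon\le c$,*
$$\mathbb EF(\Theta w_u)^2\le Ca,\qquad c\epsilon^2\le\mathbb EZ_\epsilon(\Theta w_u)\le C\epsilon^2.$$
*If $a=0$, then $F=0$ and $Z_\epsilon\le2\epsilon^2$ on $B$.*

**Theorem 2.** *Let $T\ge16$, and suppose that $a=0$ or $N\ge\min\{1/a,\sqrt T\}$. Let $\Theta$ be uniform on an open ball $U\subset\Omega_\rho$. Every algorithm satisfies $\mathbb E\mathbf R(T)\ge c\Psi(a,T)$, where $c$ also depends on $U$.*

Take $\delta=1/T$ in Theorem 1, using its first part when $a<T^{-1/2}$. For $T\ge16$ and $N\ge C\min\{1/a,\sqrt T\}\ln T$, we obtain our main result:
$$\boxed{\ c\,\frac{\ln(1+a\sqrt T)}{a}\ \le\ \inf_{\text{algorithms}}\ \sup_{\Theta\in\Omega_\rho}\mathbb E\mathbf R(T)\ \le\ C\,\frac{\ln(1+a\sqrt T)}{a}\ }\tag{3}$$

The formula has two regimes. Until $T\approx a^{-2}$, the arm set behaves as if it were symmetric, and regret grows like $\sqrt T$. Afterwards, exploitation supplies enough information, and each doubling of the horizon costs order $1/a$. In comparison, the analysis of [1, 18], applied to the $dm$ unknowns, gives $O(\sqrt T\ln T)$ in both regimes.

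## 4. CASE STUDIES

We now evaluate (3) on specific arm sets, and then turn to fixed graphs.

### 4.1 Arm Sets

**Theorem 3.**

1. *$a>0$ if and only if finitely many linear maps carry $\operatorname{conv}\mathcal A$ onto itself.*
2. *If $\mathcal A$ has $K$ elements, then $a\ge cK^{-2}$.*
3. *If $\mathcal A$ is a maximal $\eta$-separated subset of the unit sphere, with $\eta\le1/2$, then $c\eta^2\le a\le\eta^2$.*
4. *If $\mathcal A=\{\pm d^{-1/2}\}^d$, then $a=(1-2/\pi)/d$.*

Combining this with (3) gives the following rates.

| Arm set | Order of optimal regret |
|---|---|
| Euclidean ball $\frac12B$ | $\sqrt T$ |
| $\frac12B\cup\{e_1,\dots,e_d\}$ | $\ln T$ |
| Scaled $\ell_p$ ball, fixed $p\ne2$ | $\ln T$ |
| $K$ evenly spread unit vectors, as in part 3 | $K^{2/(d-1)}\ln\big(1+K^{-2/(d-1)}\sqrt T\big)$ |

In the second row, a one-parameter group of symmetries must fix the isolated extreme points $e_i$, so it is trivial. Thus *adding* $d$ items to a catalog can reduce the regret exponentially. Part 2 gives regret $O(K^2\ln T)$ for any $K$ arms, with no dependence on gaps. The last row shows that this is tight for $d=2$ and large $T$.

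### 4.2 Fixed Graphs

In this subsection, $\mathbf W$ is fixed, (A2) and (A3) are dropped, and constants may depend on the whole instance. Call $\mathcal A$ *curved* if, away from the origin, $h$ is positive and $C^2$ with a Hessian of rank $d-1$. Call $V\in\mathbb R^{d\times m}$ *invisible* if $x(y_u)^\top Vw_u=0$ for all $u$, while $Vw_u\ne0$ for some $u$. The next lemma adapts the arguments of [8, 15, 16].

**Lemma 4.**

1. *Suppose that the matrices $x(y_u)w_u^\top$ span $\mathbb R^{d\times m}$, and that $\omega(y_u,\tau)=O(\tau^2)$ for each $u$. Then CoLin with confidence parameter $\delta$ has regret $O(\ln^2T)$ with probability at least $1-\delta$.*
2. *Suppose that $\mathcal A$ is curved, all $y_u\neq0$, and $V$ is invisible. For large $T$, every algorithm has expected regret $\Omega(\sqrt T)$ at one of $\Theta$ and $\Theta\pm T^{-1/4}V$.*

By Alexandrov's theorem, $h$ has a second-order expansion almost everywhere. Hence part 1 applies to almost every $\mathbf W$ in the event of Theorem 1(2), whatever the arm set.

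An invisible direction exists whenever $N<d\cdot\operatorname{rank}\mathbf W$, by counting dimensions. On curved arm sets, low rank is therefore necessary to beat $\sqrt T$. In particular, isolated users cannot do so. The exact requirement is a local form of this count.

**Theorem 4.** *Let $\mathcal A$ be curved, with $h$ real-analytic away from the origin. Suppose that any $d$ columns of $\Theta$ are linearly independent, and that each user $u$ follows a prescribed set $S_u$ of at least $d$ leaders. Consider the condition*

> *(H) For every $k$ and every set of $k$ leaders, at least $dk$ users follow some member of the set.*

*For almost every choice of weights on these sets for which $\operatorname{rank}\mathbf W=m$:*

1. *If $a>0$ and (H) holds, then CoLin has regret $O(\ln^2T)$ with probability at least $1-\delta$.*
2. *Otherwise, every algorithm has worst-case expected regret $\Omega(\sqrt T)$ on every neighborhood of $\Theta$.*

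## 5. CONCLUSIONS

Collaboration can change the order of regret from $\sqrt T$ to $\ln T$. In a large and diverse population, the asymmetry of the arm set determines whether and when this happens.

The bounds are sharp in the arm set and the horizon. We have not optimized the dependence on $d$ and $m$, which is exponential in our proofs, and one lower-bound constant comes from compactness. Nor do we claim that the population size in Theorem 1 is the smallest possible. Extending (3) to inaccurately known weights, or to leaders who broadly agree, remains open.

## APPENDIX

### Preliminaries

**(P1) Density.** *For $\Theta\in\Omega_\rho$, the vector $\Theta w_u\in B$ has a density that is at most $C$ everywhere and at least $c$ on $(\rho/2)B$.*

It suffices to treat uniform weights on one simplex. By Brunn's concavity principle, the density $p$ is such that $p^{1/m}$ is concave on its support, which lies between $\rho B$ and $B$. Let $y^*$ maximize $p$. Then $p(y^*)\ge1/\operatorname{vol}B$. Also $p\ge2^{-m}p(y^*)$ on $(y^*+\rho B)/2$, so $p(y^*)\le C$. Finally, each $y\in(\rho/2)B$ equals $\frac\rho4y^*+(1-\frac\rho4)z$ for some $z\in\rho B$. Hence $p(y)\ge(\rho/4)^mp(y^*)$.

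**(P2) Homogeneity.** *Let $\psi\ge0$ be positively homogeneous of degree 1 or 2. Then $\mathbb E\psi(\Theta w_u)$, $\int_{\eta B}\psi$ and $\mathbb E\psi(Pg)$ are each comparable to $\mathbb E\psi(g)$.*

This follows from (P1) and polar coordinates. The constants may depend on $\eta$ and on bounds for $P$ and $P^{-1}$.

**(P3) Testing.** *Fix $\mathbf W,\Theta,V$ and a set $I$ of rounds up to $n$. Suppose that $\mathbb E_\Theta\sum_{t\le n}(x_t^\top Vw_{u_t})^2\le1/4$. Then the expected regrets over $I$ under $\Theta+V$ and $\Theta-V$ sum to at least*
$$\frac12\sum_{t\in I}\big[h(y_{u_t}+Vw_{u_t})+h(y_{u_t}-Vw_{u_t})-2h(y_{u_t})\big].$$

Over the first $n$ rounds, the KL divergence from $\Theta$ to either alternative is at most $1/8$. By Pinsker's inequality and the triangle inequality, the alternatives are within total variation $1/2$. On every history, their regrets in round $t$ sum to at least the bracket, because $x_t^\top y_{u_t}\le h(y_{u_t})$. Integrating against the minimum of the two laws proves the claim.

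**(P4) Matrix Chernoff bound [17].** Consider a sum of independent positive semidefinite $k\times k$ matrices of operator norm at most 1. If its mean is $\succeq\lambda I$, then the sum is $\succeq\lambda I/2$ except with probability $ke^{-\lambda/8}$.

### Proof of Lemma 1

Let $x^*=x(y)$. The function $z\mapsto h(y+z)-h(y)-x^{*\top}z$ is convex and nonnegative. Its values at the points $\pm\tau e_i$ sum to $\omega(y,\tau)$, so it is at most $\omega(y,\tau)$ when $\|z\|_1\le\tau$. Since $x^\top(y+z)\le h(y+z)$,
$$(x-x^*)^\top z\le\Delta(x,y)+\omega(y,\tau)\qquad(\|z\|_1\le\tau).$$
This is part 1.

If $x$ is optimal for $y+z$, then $\Delta(x,y)\le(x-x^*)^\top z$. Applying the display to $2z$ gives $2\Delta\le\Delta+\omega$, which is part 2.

A convex 1-Lipschitz function $\varphi$ on $\mathbb R$ satisfies
$$\int[\varphi(s+\tau)+\varphi(s-\tau)-2\varphi(s)]\,ds=\tau^2[\varphi'(\infty)-\varphi'(-\infty)]\le2\tau^2.$$
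Apply this to $h$ on the lines parallel to $e_i$ that meet $B$. Together with (P1), this gives part 3. □

### Proof of Lemma 2

*Step 1: the expectation.* We show that
$$\mathbb E\big(x(\Theta w)^\top Vw\big)^2\ge c_0a|V|^2\qquad(\Theta\in\Omega_\rho).\tag{4}$$
Fix $S\in\mathcal S$, and restrict $\Theta,V,w$ to the coordinates in $S$. By (A2) and homogeneity, the contribution of $S$ is at least $c\int_D(x(\Theta w)^\top Vw)^2dw$, where $D=\{w\ge0:\sum_jw_j\le1\}$. By (A3), the $d$ singular values of $\Theta$ lie in $[\rho,\sqrt m]$.

Let $\bar w$ be the barycenter of the simplex. By (A3), some $w'$ in the simplex has $\Theta w'=-\rho\Theta\bar w$. The point $w_0=(w'+\rho\bar w)/4$ lies in $\ker\Theta$. Its coordinates are at least $\rho/(4m)$ and sum to at most $1/2$. Hence, for a constant $\eta\le1$, the set $D$ contains all points
$$w=\Theta^+y+w_0+\zeta,\qquad |y|\le\eta,\quad\zeta\in\ker\Theta,\quad|\zeta|\le\eta,$$
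where $\Theta^+$ is the pseudoinverse. This parametrization has Jacobian at least $c$, and $\Theta w=y$.

Let $\Pi$ be the orthogonal projection onto $\ker\Theta$, and put $M=V\Theta^+$ and $x=x(y)$. The average of $(x^\top Vw)^2$ over $\zeta$ is
$$(x^\top My+x^\top Vw_0)^2+c|\Pi V^\top x|^2\ \ge\ c'\big[(x^\top My)^2+|\Pi V^\top x|^2\big],$$
because $|x^\top Vw_0|\le|\Pi V^\top x|$.

By (1) and (P2), the first term on the right integrates over $\eta B$ to at least $ca|M|^2$. For each column $v$ of $V\Pi$,
$$\int_{\eta B}(x^\top v)^2\,dy\ge\int_{\eta B}(x^\top ve_1^\top y)^2\,dy\ge ca|v|^2.$$
Since $V=M\Theta+V\Pi$, the contribution of $S$ is at least $ca|V|^2$ for the restricted $V$. Summing over $S$ proves (4).

*Step 2: uniformity.* Let $\tau=\beta a$ for a small constant $\beta$. Take a net of $\Omega_\rho\times\{|V|=1\}$ with mesh $\tau/(2\sqrt d)$ and size at most $Ca^{-C}$. At a net point $(\Theta',V')$, the Chernoff bounds, (4) and Lemma 1(3) give
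$$\frac1n\sum_u\big(x(\Theta'w_u)^\top V'w_u\big)^2\ge\frac{c_0a}2,\qquad\frac1n\sum_u\frac{\omega(\Theta'w_u,\tau)}\tau\le C_0\tau,$$
except with probability $2e^{-can}$. Here the summands lie in $[0,2d]$, and $C_0$ does not depend on $\beta$. Take a union bound over the net.

Now let $(\Theta,V)$ be within the mesh of $(\Theta',V')$. Parts 1 and 2 of Lemma 1 give $|x_u-x(\Theta'w_u)|\le2\sqrt d\,\omega(\Theta'w_u,\tau)/\tau$. The two averages of squares therefore differ by at most $(4\sqrt d\,C_0+2)\tau$. For small $\beta$, this is at most $c_0a/4$. □

### Proof of Theorem 1

Let $\mathcal E$ be the event that $\frac1N\sum_uw_uw_u^\top\succeq\frac12\mathbb Eww^\top$. The last matrix is positive definite by (A2). For part 2, also require the conclusion of Lemma 2 for all $N$ users, with $\rho/4$ in place of $\rho$, and call its constant $c_1\le1$. By (P4) and Lemma 2, $\mathbb P(\mathcal E)\ge1-\delta$.

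Say that a statement about epoch $\ell$ holds *typically* if the probability that $\mathcal E$ occurs and the statement fails is at most $Ce^{-c\sqrt\ell}$.

Let $G_\ell$ be the Gram matrix of epoch $\ell$. The arms of an epoch do not depend on its noise. When $G_\ell\succ0$, the error of the new estimate is therefore $G_\ell^{-1/2}\xi_\ell$, where $\xi_\ell$ is standard Gaussian and independent of $(\mathbf W,G_\ell)$. When $G_\ell$ is singular, let $\xi_\ell$ be a fresh standard Gaussian vector.

*Step 1: typically $G_\ell\succeq c\sqrt\ell\,I$.* This is immediate if exploration is not triggered. Draw the $n=\lceil\sqrt\ell\rceil$ exploration arms in advance, whether or not they are used. By Cramer's rule, every arm is a combination of the $b_i$ with coefficients in $[-1,1]$. So (A1) gives $\sum_ib_ib_i^\top\succeq(\rho^2/d)I$.

If $n\le N$, the exploration features are independent, and their Gram matrix has mean $\succeq cnI$. If $n>N$, the same holds conditionally on any $\mathbf W\in\mathcal E$. In both cases (P4) proves the claim. It follows that the new estimate is typically within $\rho/2$ of $\Theta$.

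*Step 2: exploration stops.* This step concerns part 2 only. Let $\ell\ge\ell_*=(4/(c_1a))^2$. By Step 1 for the previous epoch, typically $\widehat\Theta/2\in\Omega_{\rho/4}$, and the greedy arms are optimal for this matrix.

If $\ell/2\le N$, apply Lemma 2 to the users in the first half of the epoch. Its failure probability is at most $Ce^{-c\sqrt\ell}$, since $1/a\le\sqrt\ell$. If $\ell/2>N$, complete passes through the population fill at least $\ell/4$ of these rounds, and we use $\mathcal E$.

In both cases, the first half typically has Gram matrix $\succeq(c_1a\ell/4)I\succeq\sqrt\ell\,I$. Then exploration is not triggered.

*Step 3: summation.* We have shown that typically $G_\ell\succeq\Lambda_\ell I$, where $\Lambda_\ell=c\max\{\sqrt\ell,a\ell\}$. In that case, Lemma 1(2) bounds the regret of each greedy round of the next epoch by
$$\omega\big(y_{u_t},\,2\sqrt d\,|\xi_\ell|/\sqrt{\Lambda_\ell}\big).$$
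By independence and Lemma 1(3), this has expectation at most $C/\Lambda_\ell$.

Charge to epoch $\ell$ its own exploration rounds and the greedy rounds of the next epoch. On $\mathcal E$, their expected regret is at most
$$C\sqrt\ell\,1\{\ell<\ell_*\}+C\ell/\Lambda_\ell+C\ell e^{-c\sqrt\ell}\le C\min\{\sqrt\ell,1/a\}.$$
The sum over powers of two $\ell\le T$ is at most $C\Psi(a,T)$. The first seven rounds cost at most 14, and $\Psi\ge\ln2$. This proves part 2. For part 1, omit Step 2 and use $\ell_*=\infty$ and $\Lambda_\ell=c\sqrt\ell$. □

### Proof of Lemma 3

*Step 1: a maximal inequality.* For any $M$ with $|M|=1$, define
$$f(y)=x(y)^\top My,\qquad j(\mathcal A,M)=\mathbb Ef(g)^2,\qquad F(y)=\sup_{0<|\tau|\le1}\frac{|h(e^{\tau M}y)-h(y)|}{|\tau|}.$$
Then $F\le2$ on $B$. By Fubini's theorem, for almost every $y$ the locally Lipschitz function $s\mapsto h(e^{sM}y)$ has derivative $f(e^{sM}y)$ for almost every $s$. Its difference quotients are averages of this derivative. The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$, so
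$$\int_{-1}^1F(e^{sM}y)^2ds\le C\int_{-2}^2f(e^{sM}y)^2ds.$$
Set $y=g$, take expectations and use (P2). This gives $\mathbb EF(g)^2\le Cj$ and $\mathbb EF(\Theta w_u)^2\le Cj$.

For $y\in B$ and $|\tau|\le1$, we have $|e^{\tau M}y-y-\tau My|\le\tau^2$. Hence
$$x^\top y+\tau x^\top My-\tau^2\le h(e^{\tau M}y)\le h(y)+|\tau|F(y).$$
Give $\tau$ the sign of $x^\top My$ and take $|\tau|=\sqrt{\Delta(x,y)/2}$, or let $\tau\to0$ if $\Delta=0$. This proves (2).

If $j=0$, continuity gives $h\circ e^{\tau M}=h$ for all $\tau$. Then $F=0$ and $Z_\epsilon\le2\epsilon^2$ on $B$. The closed group $\Gamma=\{L:h\circ L=h\}$ preserves the norm $\max\{h(y),h(-y)\}$, so it is compact and preserves an inner product. Thus $j=0$ implies that $M$ is similar to a skew-symmetric matrix.

*Step 2: rotations cost regret.* Let $\Phi(s)=\mathbb Eh((I+sM)g)$ for $|s|\le1/2$, and let $q(\mathcal A,M)=\Phi''(0)$. Differentiating the Gaussian density shows that the first three derivatives of $\Phi$ are bounded by $C$. It also shows that $q$ is continuous, with the Hausdorff metric on arm sets. Uniformly in $\mathcal A$ and $M$,
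$$\mathbb EZ_\epsilon(g)=q\epsilon^2+O(\epsilon^3).\tag{5}$$

We claim that $q>0$ whenever $\mathcal A$ spans $\mathbb R^d$ and $M\ne0$ is similar to a skew-symmetric matrix.

First let $M$ be skew-symmetric. Then $(I+sM)g$ has the law of $g+sMg'$, where $g'$ is an independent copy of $g$. So $q=\operatorname{tr}(M^\top HM)$, where $H\succeq0$ is the Hessian at 0 of $z\mapsto\mathbb Eh(g+z)$. For a unit vector $v$,
$$v^\top Hv=\mathbb E[(v^\top g)(v^\top x(g))].$$
Along every line in direction $v$, the function $v^\top x(\cdot)$ is nondecreasing, with limits $\min_{\mathcal A}v^\top x$ and $\max_{\mathcal A}v^\top x$. Hence $v^\top Hv>0$ unless $v^\top x$ is constant on $\mathcal A$. Since $\mathcal A$ spans, $\dim\ker H\le1$. A nonzero skew-symmetric matrix has rank at least 2, so $q>0$.

If $M=PM_0P^{-1}$ with $M_0$ skew-symmetric, apply this argument to $h\circ P$ and $M_0$. It gives $\lim_{\epsilon\to0}\epsilon^{-2}\mathbb EZ_\epsilon(Pg)>0$, and (P2) proves the claim.

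*Step 3: the choice of $M$.* The pairs $(\mathcal A,M)$ satisfying (A1) and $|M|=1$ form a compact space. The function $j$ is continuous on it, because maximizers converge wherever the limiting maximizer is unique. By Steps 1 and 2, $q>0$ wherever $j=0$. So there is a constant $c_2>0$ such that $j\le c_2$ implies $q\ge c_2$.

If $a\le c_2$, let $M$ attain the minimum in (1). Otherwise, use a fixed skew-symmetric $M$. Then $q\ge c$ by Step 2 and compactness, and $j\le1\le a/c_2$. In both cases, $j\le Ca$ and $q\ge c$. The lemma follows from Step 1, (5) and (P2). □

### Proof of Theorem 2

Let $\bar R$ be the algorithm's expected regret under the uniform prior on $U$. Put $b=\max\{a,4/\sqrt T\}\le1$. By assumption, $a=0$ or $N\ge1/b$. We show that each block $I=(\ell,2\ell]$ with
$$\max\{b^{-2},\bar R^2\}\le\ell\le T/2\tag{6}$$
contributes at least $c/b$ to $\bar R$.

Take $M,F$ from Lemma 3, and set $\epsilon^2=\eta/(b\ell)$ for a small constant $\eta$. Draw $\Theta$ uniformly from the ball concentric with $U$ of half its radius. For small $\eta$, the laws of $\Theta$ and $(I\pm\epsilon M)\Theta$ are at most $C$ times the prior.

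Let $R(\Theta,\mathbf W)$ be the conditional expected regret over $T$ rounds. Define
$$Z=\frac1\ell\sum_{\ell<t\le2\ell}Z_\epsilon(y_{u_t}),\quad E_1=\Big\{\epsilon^2\sum_{t\le2\ell}F(y_{u_t})^2>\tfrac1{16}\Big\},\quad E_2=\big\{\epsilon^2R(\Theta,\mathbf W)>\tfrac1{144}\big\}.$$
Outside $E_1\cup E_2$, inequality (2) verifies the hypothesis of (P3) for $V=\epsilon M\Theta$. The block therefore contributes at least
$$c\ell\big(\mathbb EZ-\mathbb E[Z1_{E_1}]-\mathbb E[Z1_{E_2}]\big).\tag{7}$$
Lemma 3 gives $\mathbb EZ\ge c\epsilon^2$. We bound the other two terms.

*The event $E_1$.* It is empty if $a=0$. Otherwise, each user appears at most $2\ell/N+1\le3b\ell$ times in the first $2\ell$ rounds. Her own terms contribute at most $12\eta\le1/32$ to the quantity defining $E_1$. Given $\Theta$, the remaining terms are independent of her weights and have total mean at most $C\epsilon^2\ell a\le C\eta$. Applying Markov's inequality separately for each user gives $\mathbb E[Z1_{E_1}]\le C\eta\epsilon^2$.

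*The event $E_2$.* Markov's inequality gives $\mathbb P(E_2)\le C\epsilon^2\bar R$. Suppose that $a>0$. Given $\Theta$, the variable $Z$ is a weighted average of independent variables in $[0,2\epsilon]$. Their means are at most $C\epsilon^2$, and their weights are at most $2b$. Thus
$$\mathbb EZ^2\le C(\epsilon^4+b\epsilon^3).$$
This also holds for $a=0$, since then $Z\le2\epsilon^2$. By (6), we have $\epsilon^2\le\eta/\sqrt\ell$, $b\epsilon\le\sqrt{\eta/\ell}$ and $\bar R\le\sqrt\ell$. Cauchy–Schwarz now gives
$$\mathbb E[Z1_{E_2}]\le C\epsilon^2\sqrt{\bar R(\epsilon^2+b\epsilon)}\le C\eta^{1/4}\epsilon^2.$$

For a small enough constant $\eta$, the expression (7) is therefore at least $c\ell\epsilon^2=c\eta/b$, as required.

Finally, let $z=b\sqrt T\ge4$. If $\bar R\ge\sqrt z/b$, then $\bar R\ge(\ln z)/b$. Otherwise, every power of two in $[T/z,T/2]$ satisfies (6). These give at least $\lfloor\log_2(z/2)\rfloor\ge c\ln z$ disjoint blocks. In both cases, $\bar R\ge c(\ln z)/b\ge c\Psi(a,T)$. □

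### Proof of Theorem 3

*Part 1.* The linear symmetries of $\operatorname{conv}\mathcal A$ are the transposes of the elements of the compact Lie group $\Gamma$. This group is infinite exactly when it contains $\{e^{\tau M}:\tau\in\mathbb R\}$ for some $M\ne0$. If it does, differentiating in $\tau$ gives $x(g)^\top Mg=0$ almost surely, so $a=0$. The converse was shown in Step 1 of the proof of Lemma 3.

*Part 2.* Let $|M|=1$, and let $v$ be a top left singular vector of $M$, signed so that $h(v)\ge\rho$. If $g/|g|$ is within $\rho/4$ of $v$, then $x(g)^\top v\ge\rho/2$. Hence, for a constant $p>0$,
$$\mathbb P\Big(|M^\top x(g)|\ge\frac{\rho}{2\sqrt d}\Big)\ge p.\tag{8}$$
Each fixed arm with $|M^\top x|\ge\rho/(2\sqrt d)$ has $\mathbb P(|x^\top Mg|\le s)\le Cs$. Take $s=p/(2CK)$. A union bound gives $|x(g)^\top Mg|>s$ with probability at least $p/2$. So $a\ge ps^2/2$.

*Part 3.* Here $x(g)$ is the arm nearest to $g/|g|$. For skew-symmetric $M$,
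$$|x(g)^\top Mg|=|(x(g)-g/|g|)^\top Mg|\le\eta|Mg|,$$
so $a\le\eta^2$.

The directions for which a given arm is optimal contain a cap of radius $\eta/2$ and lie in a cap of radius $\eta$. These caps have comparable measure. Conditionally on $g/|g|$ lying in the smaller cap, $g$ has second moment $\succeq c\eta^2I$. Summing over arms gives $j(\mathcal A,M)\ge c\eta^2\mathbb E|M^\top x(g)|^2$, which is at least $c\eta^2$ by (8).

*Part 4.* We have $\sqrt d\,x(g)^\top Mg=\sum_{i,k}M_{ik}\operatorname{sgn}(g_i)g_k$. By sign symmetry, the diagonal part and the contributions of distinct pairs $\{i,k\}$ are mutually orthogonal. The diagonal part has variance $(1-2/\pi)\sum_iM_{ii}^2$. A pair has second moment
$$M_{ik}^2+M_{ki}^2+\tfrac4\pi M_{ik}M_{ki}\ge(1-\tfrac2\pi)(M_{ik}^2+M_{ki}^2).$$
Skew-symmetric matrices give equality throughout. □

### Proof of Lemma 4

In both parts, $\omega(y_u,\tau)\le C\tau^2$ for all $\tau>0$. Optimizing $\tau$ in Lemma 1(1) gives
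$$|x-x(y_u)|^2\le C\Delta(x,y_u)\qquad(x\in\mathcal A).\tag{9}$$

*Part 1.* We use Lemma 1 and Theorem 1 of [18], in the time-uniform form of [1]. With probability at least $1-\delta$, for all $t$, the true parameter lies in CoLin's confidence ellipsoid and $\mathbf R(t)=O(\sqrt t\ln t)$. The ellipsoid has radius $O(\sqrt{\ln t})$ in the norm of the regularized Gram matrix.

By (9) and Cauchy–Schwarz, $\sum_{s\le t}|x_s-x(y_{u_s})|=o(t)$. The spanning assumption then shows that the Gram matrix is $\succeq ctI$ on $\mathbb R^{d\times m}$ for large $t$. CoLin plays an arm that is optimal for some point of the ellipsoid, hence for a matrix within $O(\sqrt{\ln t/t})$ of $\Theta$. By Lemma 1(2), round $t$ costs $O(\ln t/t)$. Summing over $t$ gives $O(\ln^2T)$.

*Part 2.* Let $\epsilon=T^{-1/4}$. Invisibility and (9) give $(x^\top Vw_u)^2\le C\Delta(x,y_u)$. If the expected regret at $\Theta$ is below a small multiple of $\sqrt T$, then (P3) applies to $\epsilon V$ over all $T$ rounds.

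Choose $u$ with $v=Vw_u\ne0$. Since $x(y_u)^\top v=0$ and $x(y_u)^\top y_u>0$, the vector $v$ is not parallel to $y_u$. By homogeneity, $y_u$ spans the kernel of $\nabla^2h(y_u)$, so $v^\top\nabla^2h(y_u)v>0$. For large $T$, (P3) thus bounds the sum of the regrets at $\Theta\pm\epsilon V$ from below by $c\epsilon^2\lfloor T/N\rfloor=\Omega(\sqrt T)$. □

### Proof of Theorem 4

For almost all weights, every $y_u$ is nonzero.

*Part 1.* We first show that, as $w$ ranges over any nonempty open subset of the simplex over $S_u$, the matrices $x(\Theta w)w^\top$ span all matrices supported on the columns $S_u$.

Restrict to these columns, and suppose that $x(\Theta w)^\top Vw=0$ on that open set. By homogeneity, the identity holds on an open cone. Write $w=\Theta^+y+\zeta$ with $\zeta\in\ker\Theta$. The identity is affine in $\zeta$, so on an open set of $y$,
$$x(y)^\top V\Theta^+y=0,\qquad x(y)^\top V\zeta=0\quad\text{for all }\zeta\in\ker\Theta.$$
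By analyticity, both identities hold for all $y\ne0$. Since $a>0$, the first gives $V\Theta^+=0$. Applying (1) to $V\zeta e_1^\top$, the second gives $V\zeta=0$. Hence $V=0$, which proves the spanning claim.

By (H) and Hall's marriage theorem, we can assign distinct users $u(i,k)$ to the $dm$ coordinates $(i,k)$ so that $k\in S_{u(i,k)}$. Consider the determinant of these users' vectors $vec(x(y_u)w_u^\top)$. It is analytic in the weights wherever all $y_u\ne0$.

Suppose that it vanished on a product of open sets of weights. By multilinearity and the spanning claim, it would still vanish after replacing the vector of each user $u(i,k)$ by $vec(e_ie_k^\top)$. But that determinant is $\pm1$. So the determinant is nonzero almost everywhere, and Lemma 4(1) applies.

*Part 2.* If (H) fails for a set of $k$ leaders, the matrices supported on their columns form a space of dimension $dk$. Fewer than $dk$ of the equations $x(y_u)^\top Vw_u=0$ constrain this space, so they have a nonzero solution $V$.

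If instead $a=0$, take $V=M\Theta$ with $M$ attaining the minimum in (1). This solves the same equations by continuity of $x(\cdot)$. It is nonzero because $\Theta$ has rank $d$.

In either case, $\operatorname{rank}\mathbf W=m$ gives $Vw_u\ne0$ for some $u$. Thus $V$ is invisible, and Lemma 4(2) applies. □
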